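# Worst-Case Copy Complexity in Tolerant Local Certification of Gapped Ground States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case copy complexity of certifying gapped ground states with tensor-product measurements, up to an arbitrarily small loss in the exponent. Fix fidelity thresholds $0<b<a<1$. The unique ground state of any $n$-qubit local Hamiltonian with bounded terms, bounded degree, and constant gap can be certified from $\exp(O(n^{1/3}))$ copies by random Pauli measurements. Conversely, for every $\kappa>0$, some spin chains with a constant, $\kappa$-dependent gap require $\exp(\Omega(n^{1/3-\kappa}))$ copies under arbitrary noiseless product measurements. Some outputs of one-dimensional constant-depth circuits require $\exp(n^{\Omega(1)})$ copies. These targets are superpolynomially harder than Haar-typical ones. In one dimension, feedback within a copy lowers the cost to quasipolynomial: adaptive single-qubit measurements estimate the fidelity with the unique ground state of any gapped chain to additive error $\epsilon$ from $\exp(O(\log^5(n/\epsilon)))$ copies.

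---

**Introduction.**—No device prepares a many-body state perfectly, so a practical test of its output must leave room for error. Tolerant certification does this with two thresholds. States whose fidelity with the target is at least $a$ must be accepted, and states with fidelity at most $b$ must be rejected. The simplest readout measures every qubit separately, and the basic question is how many copies this restriction costs.

For Haar-typical targets the answer is known. Huang, Preskill, and Soleimanifar [1] gave a single-qubit test whose tolerance shrinks with $n$. Coladangelo, Li, and Slote [2] achieved constant tolerance. Cao and Bai [3] then treated every fixed pair of thresholds. They showed that product measurements need $\Theta(n^r)$ copies, where the integer $r$ is determined by $(a-b)/(1-b)$. For arbitrary targets, Gupta, He, and O'Donnell [4] gave an adaptive test with tolerance of order $1/n$. They also proved an exponential lower bound without adaptivity, for a superposition of exponentially many product states.

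Haar-typical states cannot be prepared efficiently. Experiments aim instead at structured states, such as ground states of gapped Hamiltonians and outputs of shallow circuits. Stabilizer states admit fidelity estimation at a cost independent of $n$ [5]. For a general gapped ground state, the standard tool is the mean energy [6,7]. An infidelity $t$ can raise the energy by order $nt$, so this test is guaranteed to accept only when $t=O(1/n)$. Sun *et al.* [8] analyze related local estimators whose accuracy is governed by a mixing time.

What does constant tolerance cost for these targets? Their short-range correlations suggest that they should be easier than typical states. We show that they can be much harder. Under product measurements the worst-case cost is stretched exponential, with exponent $1/3$, and a stretched-exponential cost occurs already at constant circuit depth. We also show that feedback within a copy reduces the cost to quasipolynomial for every gapped chain.

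**Tolerant certification of ground states.**—Let $H=\sum_e h_e$ act on $n$ qubits, with Hermitian terms of norm at most one. Each term acts on at most $k$ qubits, and each qubit belongs to at most $k$ terms. Suppose that $H$ has a unique ground state $\psi$, with energy $E_0$ and gap at least $\Delta\in(0,1]$. We then call $\psi$ a *$(k,\Delta)$-gapped target*. It is a *gapped chain* if the qubits lie on a line and each term acts within $k$ consecutive qubits.

Put $P=|\psi\rangle\langle\psi|$ and $F(\rho)=\operatorname{Tr}(P\rho)$. A protocol knows $H$ and receives independent copies of an arbitrary state $\rho$. It must distinguish

$$F(\rho)\ge a\qquad\text{from}\qquad F(\rho)\le b,$$

with error probability at most $1/3$. We write $t=1-a$ for the tolerated infidelity. Only copies are counted.

Our measurement model is that of Ref. [3]. Each copy is measured by a tensor product of arbitrary single-qubit POVMs. The POVMs may depend on the target, on random choices, and on records from earlier copies. Let $N_{\max}$ be the optimal worst-case number of copies and $N_{\exp}\le N_{\max}$ the optimal worst-case expected number.

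**The cost of product measurements.**—One fixed measurement gives an upper bound for all gapped targets, in any geometry.

**Theorem 1 (Upper bound).** *For every $(k,\Delta)$-gapped target and all $0<b<a<1$, independent random Pauli measurements achieve*

$$N_{\max}\le t^{-2}\exp\left[C_k\left(1+\Big(\frac{n\,t^2}{(a-b)^2\Delta^2}\Big)^{1/3}\right)\right],\tag{1}$$

*where $C_k$ depends only on $k$.*

Tailoring the measurements to the target cannot improve the exponent $1/3$, even in one dimension.

**Theorem 2 (Matching exponent).** *For every $\kappa>0$ there are $\Delta>0$ and a family of $(8,\Delta)$-gapped chains with the following property. For each fixed $b\in(0,1)$, all sufficiently large $n$, and every $a\in(b,1)$,*

$$N_{\exp}\ge\tfrac16\,2^{\,n^{-\kappa}(nt^2)^{1/3}}.\tag{2}$$

The two bounds locate the tolerance at which the worst-case cost stops being polynomial.

**Corollary 3.** *Fix $b\in(0,1)$ and let $a=1-n^{-\nu}$. If $\nu\ge1/2$, then $O(n)$ copies suffice for all gapped targets with fixed $k,\Delta$. If $0<\nu<1/2$, then some family of chains with a constant gap requires $\exp(n^{\Omega(1)})$ copies.*

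For the first statement, apply Eq. (1) to the harder task with $t=n^{-1/2}$. For the second, take $\kappa<(1-2\nu)/3$ in Eq. (2).

Hardness persists when correlations vanish exactly beyond a fixed distance.

**Theorem 4 (Constant depth).** *There are $c>0$ and a family of states, prepared from $|0^n\rangle$ by one-dimensional nearest-neighbor circuits of constant depth, such that $N_{\exp}\ge\exp(n^c)$ for every fixed $0<b<a<1$ and all sufficiently large $n$.*

Both lower bounds come from one mechanism. A product target can be measured so that an error produces an outcome that the target never produces. We construct blocks of $O(\log n)$ qubits for which this fails under every product measurement. Almost every outcome of a certain erroneous block is also a reasonably likely outcome of the correct block. Perfect detectors then behave like noisy ones. Across many blocks, the task resembles classical noisy population recovery, where the exponent $1/3$ was found by De, O'Donnell, and Servedio [9] and by Polyanskiy, Suresh, and Wu [10]. In that problem the noise is part of the model. Here the target forces it.

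Theorem 1 is proved in Sec. II of the Supplemental Material, and Theorems 2 and 4 in Secs. III and IV.

**Feedback in one dimension.**—Now let the basis of a qubit depend on outcomes already obtained from the same copy. Each qubit is still measured at most once, projectively.

**Theorem 5 (Feedback).** *For every $(k,\Delta)$-gapped chain and every $0<\epsilon<1/2$, single-qubit measurements with feedback estimate $F(\rho)$ to additive error $\epsilon$, with probability at least $2/3$, from*

$$\exp\left[C_{k,\Delta}\log^5(n/\epsilon)\right]\tag{3}$$

*copies of an arbitrary state $\rho$.*

The theorem assumes neither translation invariance nor frustration freeness. It covers the targets of Theorem 2. It also covers those of Theorem 4, because $U|0^n\rangle$ is the gapped ground state of $\sum_iU|1\rangle\langle1|_iU^\dagger$. The proof is in Sec. V. Table I collects the bounds.

*Table I. Copy complexity for fixed thresholds $0<b<a<1$.*

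| Targets | Measurements | Copies |
|---|---|---|
| Haar-typical [3] | product | $\Theta(n^r)$ |
| All gapped targets | random Pauli | $\le\exp(O(n^{1/3}))$ |
| Some gapped chains | any product | $\ge\exp(\Omega(n^{1/3-\kappa}))$ |
| Some constant-depth states | any product | $\ge\exp(n^c)$ |
| All gapped chains | with feedback | $\le\exp(O(\log^5n))$ |

**Discussion.**—The polynomial hierarchy of Ref. [3] does not bound the cost for simple targets. With $(a,b)=(0.99,0.01)$, a constant number of copies certifies a Haar-typical state. The constant-depth states of Theorem 4 need stretched-exponentially many for the same thresholds. By Corollary 3, $O(n)$ copies suffice for those states when $a=1$, so the superpolynomial cost is due to tolerance alone.

These are worst-case results. The hard targets are not translation invariant, and they use a generic four-qubit encoding. The gap in Theorem 2 tends to zero with $\kappa$. We do not know whether Eq. (3) can be made polynomial. We also do not know whether feedback improves on Theorem 1 for all gapped targets in two or more dimensions.

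---

# Supplemental Material

## I. Measurements and conventions

Logarithms are natural unless a base is shown. The constants $c,C>0$ may change from line to line and never depend on $n$. For operators, $\|\cdot\|$ is the operator norm. The Chebyshev polynomial of degree $r$ is $T_r$.

A random Pauli measurement of a qubit has six effects $\frac13|s\rangle\langle s|$. A record $s$ on several qubits defines the snapshot [11]

$$\hat\rho_s=\bigotimes_i\big(3|s_i\rangle\langle s_i|-\mathbb I\big).$$

Each factor has trace one and trace norm three. If part $Y$ of a state $\varrho_{XY}$ is measured, leaving the conditional state $\varrho_{X|s}$, then

$$\mathbb E\big[\varrho_{X|s}\otimes\hat\rho_s\big]=\varrho_{XY}.\tag{S1}$$

Let $q_M^\rho$ be the outcome distribution of a product POVM $M$. Every qubit POVM has a refinement with effects $2|s\rangle\langle s|\,\nu(ds)$, where $\nu$ is a probability measure [3]. Coarse graining cannot increase the total variation norm $\|\cdot\|_1$ of a complex measure. For lower bounds we therefore take all POVMs to have this rank-one form.

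**Lemma S1.** *Suppose that $F(\rho_H)\ge a$, $F(\rho_L)\le b$, and $\|q_M^{\rho_H}-q_M^{\rho_L}\|_1\le2\varepsilon$ for every product POVM $M$. Then $N_{\exp}\ge1/(3\varepsilon)$.*

*Proof.* Fix a valid protocol and let $N$ be the number of copies it uses. Let $A_j$ be its acceptance probability when the first $j$ copies are $\rho_H$ and all later copies are $\rho_L$. Then $|A_j-A_{j-1}|\le\varepsilon\,\mathbb P(N\ge j\mid\rho_H)$. Validity gives $A_0\le1/3$. If $\mathbb E[N\mid\rho_H]$ is finite, it also gives $\lim_jA_j\ge2/3$. Summing over $j$ proves the claim. ∎

## II. Score bounds and achievable budgets

In this section the constants depend only on $k$. Put $\hat h_e(s)=\operatorname{Tr}(h_e\hat\rho_s)$ and $\hat E=\sum_e\hat h_e$. There are at most $kn$ terms, and $|\hat h_e|\le3^k$. We first show that $e^{-\beta(H-E_0)}$ has an estimator with second moment $e^{O(n\beta^2)}$ in every state.

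### A. The second moment

**Lemma S2.** *There is $\beta_*\in(0,1/4]$ such that, for every record $s$ and $0\le\beta\le\beta_*$,*

$$\big|\operatorname{Tr}(e^{-\beta H}\hat\rho_s)\big|\le\exp\big[-\beta\hat E(s)+Cn\beta^2\big].$$

*Proof.* Let $Z(\beta)=\operatorname{Tr}(e^{-\beta H}\hat\rho_s)$ for complex $\beta$. For a set $\Gamma$ of terms, let $w(\Gamma)$ collect the words in the Taylor series of $Z$ that use every term of $\Gamma$ and no other. Then

$$Z=\sum_\Gamma w(\Gamma),\qquad|w(\Gamma)|\le\big[3^k(e^{|\beta|}-1)\big]^{|\Gamma|}.$$

Join two terms when their supports overlap. Since $\hat\rho_s$ is a product of unit-trace operators, $w$ is multiplicative over connected components. Thus $Z$ is the partition function of a polymer model whose polymers are the connected sets.

The Kotecký–Preiss criterion [12] gives $Z\ne0$ if every polymer $\Gamma$ satisfies $\sum_{\Gamma'}|w(\Gamma')|e^{|\Gamma'|}\le|\Gamma|$. The sum is over polymers whose support meets that of $\Gamma$. At most $k^2|\Gamma|(ek^2)^j$ of these have size $j$. The criterion therefore holds on a disk $|\beta|\le\beta_1$, with $\beta_1\in(0,1]$ depending only on $k$.

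On this disk, $\log Z$ is analytic, vanishes at zero, and has real part at most $n(k+\log3)$. The Borel–Carathéodory and Cauchy estimates give $|\log Z(\beta)+\beta\hat E(s)|\le Cn|\beta|^2$ for $|\beta|\le\beta_1/4$. ∎

**Lemma S3.** *For every state $\rho$ and $0\le\theta\le1$,*

$$\mathbb E\big[e^{-\theta(\hat E-E_0)}\mid\rho\big]\le e^{Cn\theta^2}.$$

*Proof.* By linearity, take a pure input $v$. Let $V_i:\mathbb C^2\to\mathbb C^6$ be the isometry whose coordinates are $3^{-1/2}\langle s_i|\cdot\rangle$, and put $V=\bigotimes_iV_i$. Regard functions of the record as diagonal operators. Let $\Phi$ be the normalization of $e^{-\theta\hat E/2}Vv$. Then

$$\frac d{d\theta}\log\mathbb E\,e^{-\theta\hat E}=-\langle\Phi|\hat E|\Phi\rangle.$$

We compare the right side with the energy of a physical state. Choose channels $\mathcal D_i$ with $\mathcal D_i(V_iOV_i^\dagger)=O$. Put $\mathcal D=\bigotimes_i\mathcal D_i$ and $\varrho=\mathcal D(|\Phi\rangle\langle\Phi|)$.

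Fix a term $h_e$ with support $X$. Define the unit vector $\Phi_e$ in the same way as $\Phi$, but omit from the exponent all terms meeting $X$. The omitted terms have total modulus at most $k^23^k$, so $\|\Phi-\Phi_e\|\le C\theta$. The remaining exponent acts outside $X$, so $\Phi_e$ lies in the range of $V_X\otimes\mathbb I$. By Eq. (S1) and the choice of $\mathcal D$,

$$V_X^\dagger\hat h_eV_X=h_e=V_X^\dagger\mathcal D^\dagger(h_e)V_X.$$

Hence $\hat h_e$ and $\mathcal D^\dagger(h_e)$ have the same expectation in $\Phi_e$. It follows that $|\langle\Phi|\hat h_e|\Phi\rangle-\operatorname{Tr}(\varrho h_e)|\le C\theta$. Summing gives

$$\langle\Phi|\hat E|\Phi\rangle\ge\operatorname{Tr}(\varrho H)-Cn\theta\ge E_0-Cn\theta.$$

Integration in $\theta$ proves the lemma. ∎

Apply Lemma S3 with $\theta=2\beta$. Together with Lemma S2, it gives

$$\mathbb E\Big[\operatorname{Tr}\big(e^{-\beta(H-E_0)}\hat\rho_s\big)^2\;\Big|\;\rho\Big]\le e^{Cn\beta^2}\qquad(0\le\beta\le\beta_*)\tag{S2}$$

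for every $\rho$.

### B. A fixed-budget test

*Proof of Theorem 1.* Put $x=t/[(a-b)\Delta]$, and first suppose $x\le n$. Set

$$r=\big\lceil(2/\beta_*)(nx^2)^{1/3}\big\rceil,\qquad\beta=2x/r^2,\qquad O=T_r\big(2e^{-\beta(H-E_0-\Delta)}-\mathbb I\big).$$

Then $r\beta\le\beta_*(x/n)^{1/3}\le\beta_*$. On excited states, $O$ has eigenvalues in $[-1,1]$. Since $T_r(1+y)\ge1+r^2y$ for $y\ge0$, its eigenvalue on $\psi$ is

$$\Lambda\ge1+2r^2\beta\Delta=1+4t/(a-b).$$

Use the score $f(s)=\operatorname{Tr}(O\hat\rho_s)$. Its mean is at least $a\Lambda-t$ when $F\ge a$, and at most $b\Lambda+1-b$ when $F\le b$. These bounds differ by $(a-b)(\Lambda-1)-2t\ge2t$.

The coefficients of $T_r(2y-1)$ alternate in sign, so their absolute sum is $|T_r(-3)|\le6^r$. Thus $O$ is a combination of the operators $e^{-j\beta(H-E_0)}$, $0\le j\le r$, with absolute coefficient sum at most $6^re^{r\beta\Delta}\le2\cdot6^r$. Equation (S2) gives

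$$\mathbb E f^2\le4\cdot36^re^{Cn(r\beta)^2}\le\exp\big[C\big(1+(nx^2)^{1/3}\big)\big].$$

Compare the sample mean with the midpoint of the two bounds. Chebyshev's inequality gives Eq. (1).

If $x>n$, use the score $\operatorname{Tr}(P\hat\rho_s)$, whose modulus is at most $3^n$. It needs $O(9^n/(a-b)^2)\le O(9^nx^2/t^2)$ copies, which again satisfies Eq. (1). ∎

## III. Hard pairs from likelihood ratios

Let $\phi$ and $\chi$ be orthogonal pure states of a block of qubits. For a rank-one product POVM $M$ on the block, let $Y_M$ be the ratio of the outcome density of $\phi$ to that of $\chi$. We write $\mathbb P_\chi$ and $\mathbb E_\chi$ when the outcome is drawn from $\chi$. The target consists of $m$ blocks in the state $\phi$, with any remaining qubits in $|0\rangle$.

The next result reduces the lower bounds to showing that $Y_M$ is rarely small. We split signed extrapolation weights into two states as in Ref. [3], and use Chebyshev moment matching as in Ref. [13].

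**Proposition S4.** *Let $r\ge1$ be an integer, and put*

$$R=\frac{20r^2\log(1/b)}{tm},\qquad\omega=R^2+2R\sup_M\mathbb E_\chi\min\{1,R/Y_M\}.$$

*If $R\le1$ and $m\omega\le r/2$, then $N_{\exp}\ge2^r$.*

*Proof.* For complex $p$, define

$$\rho(p)=\big[(1-p)|\phi\rangle\langle\phi|+p|\chi\rangle\langle\chi|\big]^{\otimes m},$$

with the same padding as the target. On one block, let $f$ and $h$ be the outcome densities of $\phi$ and $\chi$. For $|p|=R$,

$$|f+p(h-f)|-f-(h-f)\operatorname{Re}p\le\min\Big\{2R|h-f|,\ \frac{R^2(h-f)^2}{2f}\Big\}.$$

The first bound is the triangle inequality. The second follows from $\sqrt y\le(y+f^2)/(2f)$. Where $h\le f$, the right side is at most $R^2f$. Elsewhere it is at most $2Rh\min\{1,R/Y_M\}$. Hence $\int|f+p(h-f)|\le1+\omega$. Multiplying over blocks gives

$$\big\|q_M^{\rho(p)}\big\|_1\le e^{m\omega}\le2^r\qquad(|p|=R)\tag{S3}$$

for every product POVM on the full system.

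Put $p_-=\log(1/b)/m$ and $p_+=(1+4r^2/t)p_-\le R/4$. Let $p_0,\dots,p_r$ be the extremal points of $T_r$, mapped affinely from $[-1,1]$ to $[p_-,p_+]$. Let $w_i$ be the Lagrange weights for evaluation at zero, so that $Q(0)=\sum_iw_iQ(p_i)$ whenever $\deg Q\le r$. The weights sum to one and alternate in sign. Applying the identity to the rescaled Chebyshev polynomial gives

$$\Lambda:=\sum_i|w_i|=T_r\Big(1+\frac t{2r^2}\Big)\le\cosh\sqrt t\le1+t.$$

With $Z=(1+\Lambda)/2$, define the density matrices

$$\rho_H=\frac1Z\Big[\rho(0)+\sum_{w_i<0}|w_i|\rho(p_i)\Big],\qquad\rho_L=\frac1Z\sum_{w_i>0}w_i\rho(p_i).$$

They satisfy $F(\rho_H)\ge1/Z\ge a$ and $F(\rho_L)\le(1-p_-)^m\le b$.

Expand $q_M^{\rho(p)}$ in powers of $p$. The terms of degree at most $r$ cancel in $q_M^{\rho_H}-q_M^{\rho_L}$. By Eq. (S3) and Cauchy's estimate, the remainder at each $p_i$ has norm at most $2^r\sum_{j>r}4^{-j}=2^{-r}/3$. Since $\Lambda/Z\le2$, Lemma S1 applies with $\varepsilon=2^{-r}/3$. ∎

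## IV. Hard targets

### A. An encoding that randomizes every product measurement

**Lemma S5.** *There are orthonormal four-qubit states $\tau,\sigma$ and a constant $c_0>0$ such that every product POVM with effects $16|s\rangle\langle s|\,\nu(ds)$ satisfies*

$$16\int\big|\operatorname{Re}\big(e^{i\theta}\langle s|\sigma\rangle\langle\tau|s\rangle\big)\big|\,\nu(ds)\ge c_0\qquad\text{for all real }\theta.$$

*Proof.* Orthogonal pairs of nonzero vectors in $\mathbb C^{16}$ form a real manifold of dimension $62$. Call a pair bad if, for some $\theta$, the operator $X_\theta=e^{i\theta}|\sigma\rangle\langle\tau|+e^{-i\theta}|\tau\rangle\langle\sigma|$ has zero diagonal in some product basis. Equivalently, the coordinates of $\tau+e^{i\theta}\sigma$ and $\tau-e^{i\theta}\sigma$ in that basis have equal moduli.

A bad pair is thus a smooth function of four matrices in $\mathrm{SU}(2)$, the angle $\theta$, one vector, and sixteen phases. These are $12+1+32+16=61$ real parameters, so some pair is not bad. Normalizing its vectors preserves this property.

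The integral is continuous on the compact set of angles and local POVMs, with the weak topology. Suppose that it vanishes somewhere. Then $X_\theta$ is orthogonal to every product of projectors from the supports of the four local measures. The span of each support contains a rank-one projector and the identity, so it contains both projectors of a basis. The pair would then be bad. Hence the integral has a positive minimum. ∎

A *cell* consists of four consecutive qubits. It holds a logical qubit through $|0\rangle\mapsto\tau$ and $|1\rangle\mapsto\sigma$. An outcome $s$ on a cell enters logical amplitudes only through the vector $(\langle s|\tau\rangle,\langle s|\sigma\rangle)$. Let $u\in\mathbb{CP}^1$ be its direction, represented by a unit vector $(u_0,u_1)$. Let $\mu$ be the distribution of $u$ for the maximally mixed logical state. Then

$$2\int uu^\dagger\,d\mu=\mathbb I,\qquad2\int\big|\operatorname{Re}(e^{i\theta}u_1\bar u_0)\big|\,d\mu\ge c_0\quad\text{for all }\theta.\tag{S4}$$

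A logical state $\Psi$ on $j$ cells produces directions with density

$$2^j\Big|\sum_x\Psi_x\,u^{(1)}_{x_1}\cdots u^{(j)}_{x_j}\Big|^2$$

relative to the product of the cell measures. Likelihood ratios between logical states depend only on these directions.

Let $\mathcal K$ be the compact set of probability measures satisfying Eq. (S4). Each has at least three support points. Indeed, with fewer points the first condition forces an orthogonal pair. The two values of $u_1\bar u_0$ are then opposite, which violates the second condition.

### B. A gapped chain with the optimal exponent

For $0<\lambda<1$, take a block of $\ell$ cells with logical states

$$\chi=|0\cdots0\rangle,\qquad\phi\propto\sum_{j=0}^{\ell-1}\lambda^j\,|0\cdots1_j\cdots0\rangle.\tag{S5}$$

**Lemma S6.** *For every $\ell\ge2$, a product of blocks $\phi$, padded with $|0\rangle$ qubits, is an $(8,\Delta)$-gapped chain with $\Delta=(1-\lambda)^2/4$.*

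*Proof.* Define $D:\mathbb R^\ell\to\mathbb R^{\ell-1}$ by $(Df)_j=f_{j+1}-\lambda f_j$. Put $\gamma=(1-\lambda)^2/2$ and $h=D^{\mathsf T}D-\gamma\mathbb I$. Since $DD^{\mathsf T}\succeq2\gamma\mathbb I$, the tridiagonal matrix $h$ has one eigenvalue $-\gamma$, with eigenvector $(\lambda^j)_j$. Its other eigenvalues are at least $\gamma$.

On cell $j$, let $A_j=|\tau\rangle\langle\sigma|$, and let $Q_j$ project onto the complement of the code space. Set

$$H_{\rm block}=\sum_{i,j}h_{ij}A_i^\dagger A_j+\sum_jQ_j.$$

Every $Q_j$ commutes with $H_{\rm block}$. When all $Q_j$ vanish, the Jordan–Wigner transformation gives free fermions with one-particle matrix $h$. In this sector $\phi$ has energy $-\gamma$, and every other eigenstate has nonnegative energy.

In any other sector, the one-particle matrix is a principal submatrix of $h$. By interlacing, its negative eigenvalues sum to at least $-\gamma$. The energy there is at least $1-\gamma\ge0$.

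Finally, sum over blocks, add $|1\rangle\langle1|$ on each padding qubit, and divide by two to normalize the terms. ∎

The next proof applies Esseen's inequality [14] and a subadditivity argument in the spirit of Halász [15] at each scale.

**Lemma S7.** *For every $0<\kappa<1$ there are $\lambda\in(0,1)$, a constant $C$, and block lengths $\ell=\Theta(\log n)$ such that, for large $n$ and every $M$,*

$$\mathbb P_\chi(Y_M\le y)\le Cy^{1-\kappa}\qquad(y\ge1/n).$$

*Proof.* Let $z_j$ be the ratio $u_1/u_0$ on cell $j$. Under $\chi$ these ratios are independent, and

$$Y_M\ge(1-\lambda^2)|Z|^2,\qquad Z=\sum_j\lambda^jz_j.$$

Equation (S4) gives $\mathbb Ez_j=0$, $\mathbb E|z_j|^2\le1$, and $\mathbb E|\operatorname{Re}(e^{i\theta}z_j)|\ge c_0$.

Identify $\mathbb C$ with $\mathbb R^2$, and let $z_j'$ be an independent copy of $z_j$. Define

$$d_j(\xi)=\big(1-|\mathbb Ee^{i\xi\cdot z_j}|^2\big)^{1/2}=2^{-1/2}\big\|1-e^{i\xi\cdot(z_j-z_j')}\big\|_{L^2}.$$

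The second expression shows that $d_j$ is even and subadditive.

Let $x$ be the component of $z_j-z_j'$ along any unit vector. Then $\mathbb E|x|\ge c_0$ by Jensen's inequality, and $\mathbb Ex^2\le2$. The event $|x|>4/c_0$ contributes at most $c_0/2$ to $\mathbb E|x|$. Hence $\mathbb E[x^2;\,|x|\le4/c_0]\ge c_0^2/4$. Using $1-\cos v\ge v^2/3$ for $|v|\le1$, we obtain

$$d_j(\xi)\ge c_1|\xi|\quad\text{for }|\xi|\le c_1,\qquad c_1=c_0/4.$$

Choose an integer $B$ with $B^{2\kappa}\ge5$. For a large integer $K$ fixed below, set $\lambda=B^{-1/K}$, $I=\lceil\log_Bn\rceil$, and $\ell=KI$. For $0\le i<I$, put

$$D_i(\xi)^2=\sum_{j=iK}^{(i+1)K-1}d_j(\lambda^j\xi)^2.$$

Each $D_i$ is even and subadditive. Moreover,

$$|\mathbb Ee^{i\xi\cdot Z}|\le\prod_ie^{-D_i(\xi)^2/2},\qquad D_i(\xi)\ge c_1\sqrt K\,B^{-i-1}|\xi|\quad\text{for }|\xi|\le c_1B^i.$$

Divide any square of side $s_i=c_1B^i/2$ into $B^2$ half-open squares of side $s_{i-1}$. If two of its points satisfy $|\xi-\xi'|\ge s_{i-1}$, then

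$$D_i(\xi)+D_i(\xi')\ge D_i(\xi-\xi')\ge2h,\qquad h=\frac{c_1^2\sqrt K}{4B^2}.$$

The set $\{D_i<h\}$ therefore meets at most four of the smaller squares. Choose $K$ so that $e^{-h^2/2}\le B^{-2}$. The suprema of $e^{-D_i^2/2}$ over the smaller squares then sum to at most five. By induction on $i$, the integral of $\prod_{i'\le i}e^{-D_{i'}^2/2}$ over any square of side $s_i$ is at most $5^{i+1}s_{-1}^2$.

Esseen's inequality in the plane states that

$$\mathbb P(|Z|\le\varrho)\le C\varrho^2\int_{[-1/\varrho,\,1/\varrho]^2}|\mathbb Ee^{i\xi\cdot Z}|\,d\xi.$$

At $\varrho=2/s_i$, it gives $\mathbb P(|Z|\le\varrho)\le C5^iB^{-2i}\le C\varrho^{2-2\kappa}$. These radii decrease by the fixed factor $B$, from a constant to $O(1/n)$. After enlarging $C$, the bound holds for every $\varrho\ge n^{-1/2}$. This proves the lemma. ∎

*Proof of Theorem 2.* We may assume $\kappa<1$. Use the blocks of Lemma S7, with $m=\lfloor n/(4\ell)\rfloor=\Theta(n/\log n)$. By Lemma S6, the gap depends only on $\kappa$. Put $r=\lfloor n^{-\kappa}(nt^2)^{1/3}\rfloor$.

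If $r=0$, Lemma S1 with $\varepsilon=1$ gives $N_{\exp}\ge1/3$, which implies Eq. (2). Otherwise, the radius in Proposition S4 satisfies $1/n\le R\le1$ for large $n$, uniformly in $t$. Lemma S7 gives

$$\mathbb E_\chi\min\{1,R/Y_M\}=\int_0^1\mathbb P_\chi(Y_M\le R/x)\,dx\le CR^{1-\kappa}.$$

Thus $\omega\le Cn^\kappa R^2$, and

$$\frac{m\omega}r\le\frac{Cn^\kappa r^3}{t^2m}=O(n^{-2\kappa}\log n).$$

For large $n$, Proposition S4 gives $N_{\exp}\ge2^r$. ∎

### C. A constant-depth target

Take a block of $2\ell$ logical qubits. Start with qubits $1$ and $2\ell$ in $|0\rangle$, and with singlets on the pairs $(2j,2j+1)$, $1\le j<\ell$. Apply $(\mathbb I+i\,\mathrm{SWAP})/\sqrt2$ to each pair $(2j-1,2j)$, and encode every logical qubit in a cell. This defines $\phi$. A product of such blocks has a nearest-neighbor circuit whose depth is independent of $\ell$ and $n$.

Let $\chi$ consist of encoded singlets on the pairs $(2j-1,2j)$. The logical Hamming weights of $\phi$ and $\chi$ are $\ell-1$ and $\ell$, so these states are orthogonal.

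Let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $[u,v]=u^{\mathsf T}Jv$. For distinct directions $u,v$, define

$$W(u,v)=\frac{(uv^{\mathsf T}+i\,vu^{\mathsf T})J}{[u,v]}.$$

This matrix has eigenvectors $u,v$ with eigenvalues $-1,i$. In particular, $|\det W|=1$.

Let $u^{(j)},v^{(j)}$ be the outcome directions on the pair $(2j-1,2j)$, and let $W_j$ be the corresponding matrix. The amplitude of $\chi$ is $2^{-\ell/2}\prod_j[u^{(j)},v^{(j)}]$. Contracting the singlets in $\phi$ gives that amplitude times $2^{-(\ell-1)/2}(W_1\cdots W_\ell)_{01}$. Hence

$$Y_M=2^{1-\ell}\,\big|(W_1\cdots W_\ell)_{01}\big|^2.\tag{S6}$$

Under $\chi$ the pairs of directions are independent. Each has a distribution of the form

$$2\,|[u,v]|^2\,\mu(du)\,\mu'(dv),\qquad\mu,\mu'\in\mathcal K.\tag{S7}$$

The matrices preserve volume in $\mathbb C^2$, so $(\pi(W)f)(x)=f(W^{-1}x)$ is unitary on $L^2(\mathbb C^2)$. The following compactness argument adapts the use of the "no deterministic images" condition in Ref. [16].

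**Lemma S8.** *There is $\varrho<1$ such that $\|\mathbb E\,\pi(W)\|\le\varrho$ for every distribution of the form (S7).*

*Proof.* Otherwise there are $\mu_i,\mu_i'\in\mathcal K$ and unit vectors $f_i$ with $\|\mathbb E_i\pi(W)f_i\|\to1$. For independent $W,W'$, this gives $\mathbb E_i\|\pi(W)f_i-\pi(W')f_i\|^2\to0$.

Let $\mathfrak m_i$ be the image of the probability measure $|f_i|^2dx$ on $\mathbb{CP}^1$. Pass to a subsequence along which $(\mu_i,\mu_i',\mathfrak m_i)$ converges weakly to $(\mu,\mu',\mathfrak m)$. For every continuous function $h$,

$$\mathbb E_i\Big|\int h\circ W\,d\mathfrak m_i-\int h\circ W'\,d\mathfrak m_i\Big|\longrightarrow0.$$

The expression inside the expectation is bounded. After multiplication by the densities in Eq. (S7), it is jointly continuous in the four directions and the measure, since a density vanishes wherever its matrix is undefined. We may therefore pass to the limit. It follows that the image $W(u,v)_*\mathfrak m$ is the same for all $u\in\operatorname{supp}\mu$ and $v\in\operatorname{supp}\mu'$ with $u\ne v$.

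Fix $v\in\operatorname{supp}\mu'$, and choose distinct $u,u'\in\operatorname{supp}\mu\setminus\{v\}$. The matrix $W(u',v)^{-1}W(u,v)$ preserves $\mathfrak m$. It fixes the vector $v$, has determinant one, and is not the identity. It therefore acts as a nonzero translation of $\mathbb{CP}^1\setminus\{v\}\cong\mathbb C$. Its only invariant probability measure is $\delta_v$. So $\mathfrak m=\delta_v$ for every $v\in\operatorname{supp}\mu'$, which is impossible. ∎

**Lemma S9.** *There is $c>0$ such that $\mathbb P_\chi(Y_M\le2^{-13\ell})\le e^{-c\ell}$ for every $M$ and all large $\ell$.*

*Proof.* Write $G=W_1\cdots W_\ell$ and $S=4^\ell$. Since $\|W(u,v)\|\le2/|[u,v]|$, Eq. (S7) gives $\mathbb E\|W_j\|^2\le8$. Hence $\mathbb P(\|G\|>S)\le2^{-\ell}$. By Eq. (S6), it remains to bound the event that $\|G\|\le S$ and $|G_{01}|\le S^{-3}$.

On this event, $|\det G|=1$ gives $1/2\le|G_{00}G_{11}|\le2$. Both diagonal entries therefore have modulus between $1/(2S)$ and $S$. Let $T$ be the power of two with $T\le|G_{11}|<2T$. There are $O(\ell)$ possible values of $T$. Define

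$$U=\{|x_0|\le S^{-2},\ |x_1|\le1\},\qquad U_T=\{|x_0|\le6S^{-2}/T,\ |x_1|\le6T\}.$$

For $x\in U$ we have $|(Gx)_0|\le3|G_{00}|S^{-2}$ and $|(Gx)_1|\le3|G_{11}|$. Thus $GU\subseteq U_T$. Also $\operatorname{vol}U_T=36^2\operatorname{vol}U$. For each fixed $T$, independence and Lemma S8 give

$$\mathbb P(GU\subseteq U_T)\operatorname{vol}U\le\big\langle1_{U_T},\mathbb E\,\pi(G)1_U\big\rangle\le36\varrho^\ell\operatorname{vol}U.$$

Summing over $T$ proves the lemma. ∎

*Proof of Theorem 4.* Take $\ell=\lfloor(\log_2n)/26\rfloor$ and $m=\lfloor n/(8\ell)\rfloor$. By Lemma S9, there is $c'>0$ such that

$$\mathbb E_\chi\min\{1,R/Y_M\}\le Cn^{-c'}+R\sqrt n.$$

Fix $0<c''<\min\{c',1/6\}$ and put $r=\lfloor n^{c''}\rfloor$. For fixed thresholds, $R=O(r^2/m)\to0$ and

$$m\omega/r=O\big(rn^{-c'}+r^3\sqrt n/m\big)\longrightarrow0.$$

Proposition S4 proves the theorem with $c=c''/2$. ∎

## V. Fidelity estimation with feedback

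Let $\psi$ be a gapped chain. Constants now depend on $k$ and $\Delta$. We use three known results.

1. *Clustering* [17, Theorem 4.1]. If $O$ and $O'$ act on opposite sides of an interval of length $m$, then $|\langle OO'\rangle-\langle O\rangle\langle O'\rangle|\le Ce^{-cm}\|O\|\|O'\|$.
2. *Rényi area law* [18, Theorem 1]. The reduced state $\psi_A$ of any initial interval satisfies $\operatorname{Tr}\sqrt{\psi_A}\le C$. Grouping qubits reduces our setting to the nearest-neighbor one.
3. *Adaptive certification* [4, Theorem 1]. Every pure state $\phi$ of at most $L$ qubits has a test by single-qubit projective measurements with feedback whose acceptance operator satisfies

$$|\phi\rangle\langle\phi|\preceq\Omega(\phi)\preceq(1-1/L)\,\mathbb I+|\phi\rangle\langle\phi|/L.\tag{S8}$$

For a bipartite vector $u$, let $\iota(u)$ be its squared distance from the set of product vectors. It equals $\|u\|^2$ minus the largest eigenvalue of either reduced operator. We use two elementary properties.

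(i) If a rank-one measurement of some qubits has outcome vectors $u_s$, then $\sum_s\iota(u_s)\le\iota(u)$. This follows by applying the same product measurement to the nearest product vector.

(ii) For three systems, $\iota_{Y|XZ}\le\iota_{X|YZ}+\iota_{Z|XY}$. This is the union bound for the projectors onto leading eigenvectors of $X$ and $Z$.

### A. Cutting the chain by measurements

The first lemma is a standard consequence of clustering and the area law; compare Ref. [19].

**Lemma S10.** *Divide the chain into consecutive intervals $A,M,A'$, with $|M|=m$. There are an isometry $V:M\to\mathsf{LR}$ and purifications $\xi_{A\mathsf L}$ of $\psi_A$ and $\xi'_{\mathsf RA'}$ of $\psi_{A'}$ such that*

$$\|V\psi-\xi\otimes\xi'\|\le\varepsilon_m:=Ce^{-cm}.$$

*Proof.* Put $X=\psi_{AA'}-\psi_A\otimes\psi_{A'}$. By the area law, the $i$th eigenvalue of $\psi_A$ is at most $C/i^2$. Projecting $A$ onto its first $D$ eigenvectors therefore changes $X$ by at most $CD^{-1/2}$ in trace norm. By clustering, each of the $D^2$ remaining blocks $\langle i|X|j\rangle$ has trace norm at most $Ce^{-cm}$. Taking $D=\lceil e^{cm/4}\rceil$ makes $\|X\|_1$ exponentially small. Uhlmann's theorem supplies $V$. ∎

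Decay of measurement-induced entanglement has been studied for matrix product states [20,21]. We need a version for all gapped chains. The second step of its proof uses exterior squares, as in Ref. [22].

**Lemma S11.** *For $0<\eta<1/2$ there is $w=O(\log^2(1/\eta))$ with $\varepsilon_w^2\le\eta$ and the following property. Random Pauli measurement of any interval of length at least $w$ leaves outcome vectors with $\sum_s\iota(\psi_s)\le\eta$, where the cut separates the two sides of the interval.*

*Proof.* Regard a bipartite vector $u$ as a matrix, with the Frobenius norm. Let $\Pi_-$ antisymmetrize two copies of its row index, and define

$$\mathcal C(u)=\sqrt2\,\|\Pi_-u^{\otimes2}\|=\big(\|u\|^4-\operatorname{Tr}[(uu^\dagger)^2]\big)^{1/2}.$$

The Schmidt decomposition gives $\|u\|^2\iota(u)\le\mathcal C(u)^2\le2\|u\|^2\iota(u)$. In particular, $\iota\le\mathcal C$. Let $e(w)$ be the maximum of $\sum_s\mathcal C(\psi_s)$ over intervals of length $w$.

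*Step 1: $e$ becomes small at a constant length.* Divide the interval into $J$ pieces $M_1,\dots,M_J$ of length $m$, and let $A$ be the region to its left. Let $\varrho_j$ be the normalized state of $A$ after measuring the first $j$ pieces. This is a martingale of Frobenius norm at most one. Hence some $j$ satisfies $\mathbb E\|\varrho_j-\varrho_{j-1}\|_{\rm F}\le J^{-1/2}$.

Apply Lemma S10 to $M_j$. Let $\varsigma$ be the normalized state obtained from $V\psi$ by measuring $M_1,\dots,M_{j-1}$. Property (i) gives $\mathbb E\|\varsigma_{A\mathsf L}\|\ge1-\varepsilon_m^2$. By Eq. (S1),

$$\varsigma_{A\mathsf L}-\varsigma_A\otimes\varsigma_{\mathsf L}=\mathbb E\big[(\varrho_j-\varrho_{j-1})\otimes\operatorname{Tr}_{\mathsf R}(V\hat\rho_sV^\dagger)\;\big|\;\text{earlier outcomes}\big],$$

where $s$ is the record on $M_j$. The expected operator norm of this difference is at most $3^mJ^{-1/2}$. Since $\|\varsigma_A\|\ge\|\varsigma_A\otimes\varsigma_{\mathsf L}\|$, we obtain $\mathbb E\|\varrho_{j-1}\|\ge1-\varepsilon_m^2-3^mJ^{-1/2}$. Property (i) and Cauchy–Schwarz now give

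$$e(mJ)^2\le2\big(\varepsilon_m^2+3^mJ^{-1/2}\big).\tag{S9}$$

*Step 2: $e$ squares when the length triples.* Divide an interval into three parts of length $w$, and apply Lemma S10 to the middle part. Replace $V\psi$ by $\xi\otimes\xi'$. Since

$$|\mathcal C(u)-\mathcal C(u')|\le\sqrt2\,\|u-u'\|\,(\|u\|+\|u'\|),$$

Cauchy–Schwarz shows that this changes the sum of $\mathcal C$ over outcomes by at most $3\varepsilon_w$.

Measuring the outer parts of $\xi\otimes\xi'$ leaves matrices $u$ on $A\mathsf L$ and $v$ on $\mathsf RA'$. Because $\xi$ and $\xi'$ are exact purifications, the sums of $\mathcal C(u)$ and of $\mathcal C(v)$ over their outcomes are each at most $e(w)$. The middle measurement produces matrices $uY_sv$. The $Y_s$ satisfy $\sum_s\|u'Y_sv'\|^2\le\|u'\|^2\|v'\|^2$ for all $u',v'$.

Write $u=u_0+u_1$, where $u_0$ is the leading Schmidt term, and do the same for $v$. The projector $\Pi_-$ annihilates the tensor square of every rank-one matrix. Since $u^{\otimes2}-u_0^{\otimes2}=u_1\otimes u+u_0\otimes u_1$, it follows that

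$$\Pi_-(uY_sv)^{\otimes2}=\Pi_-(u_1\otimes u+u_0\otimes u_1)\,Y_s^{\otimes2}\,(v_1\otimes v+v_0\otimes v_1).$$

Apply Cauchy–Schwarz in $s$ to each of the four terms. This gives

$$\sum_s\mathcal C(uY_sv)\le4\sqrt2\,\|u\|\|u_1\|\|v\|\|v_1\|\le6\,\mathcal C(u)\,\mathcal C(v).$$

Therefore $e(3w)\le6e(w)^2+3\varepsilon_w$.

By Eq. (S9), we can choose a constant $w_0$ such that $e(w_0)\le1/24$ and $72\varepsilon_{3^iw_0}\le2^{-2^{i+1}}$ for all $i\ge0$. Induction gives $12e(3^iw_0)\le2^{-2^i}$. Take $i=\lceil\log_2\log_2(1/\eta)\rceil$ and $w=3^iw_0$. Property (i) extends the bound to longer intervals. ∎

### B. Parallel tests on random zones

Set $\eta=(c_*\epsilon/n)^8$ for a small constant $c_*$, and take $w=O(\log^2(n/\epsilon))$ from Lemma S11. If $n<9w$, the score $\operatorname{Tr}(P\hat\rho_s)$ already proves Theorem 5. Otherwise, divide the chain into blocks $B_0,\dots,B_S$ of lengths between $w$ and $2w$, with $S$ a positive multiple of eight.

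For $0<j<S$, take $V_j:B_j\to\mathsf L_j\mathsf R_j$ from Lemma S10. Put $\mathsf R_0=B_0$ and $\mathsf L_S=B_S$, and let $V=\bigotimes_jV_j$. These isometries serve only to define operators and are never applied to a copy.

Call $\mathsf R_{j-1}\mathsf L_j$ *bond* $j$. By property (ii), each bond has a rank-one projector $\pi_j$ whose expectation in $V\psi$ is at least $1-2\eta$. Hence

$$\Big\|V^\dagger\Big(\bigotimes_j\pi_j\Big)V-P\Big\|\le\sqrt{2n\eta}.\tag{S10}$$

For each $0\le i<S/8$, independently choose $B_{8i+2}$ or $B_{8i+6}$ as a *separator*, with equal probability. The two blocks next to a separator are *walls*. Removing the separators divides the chain into *zones*. Each zone consists of one or two walls and a nonempty *core* of at most $L=18w$ qubits.

Assign to a zone $z$ the bonds that touch its blocks. Every bond belongs to exactly one zone, and each zone has at most twelve bonds. Let $\Pi_z$ be the product of their projectors $\pi_j$. It has rank one on those bonds. Let $\Gamma_z\succeq\Pi_z$ be the product over the bonds with both blocks in the core.

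**Lemma S12.** *Each zone has a test by single-qubit measurements with feedback, with acceptance operator $\Omega_z$, such that $\hat\Omega_z=V_z\Omega_zV_z^\dagger$ satisfies*

$$\|(\mathbb I-\hat\Omega_z)\Pi_z\|\le C\eta^{1/8},\qquad\hat\Omega_z\preceq\mathbb I-\frac{\mathbb I-\Gamma_z}L+2\eta^{1/4}\,\mathbb I.\tag{S11}$$

*Here $V_z$ is the product of the isometries of the blocks in $z$.*

*Proof.* Let $V_c$ be the isometry of the core. Let $G$ be the spectral projector of $V_c^\dagger\Gamma_zV_c$ for eigenvalues at least $1-\sqrt\eta$. The core contains at most eight bonds, so Markov's inequality gives $\|(\mathbb I-G)\psi\|\le4\eta^{1/4}$.

Measure the walls of the zone in random Pauli bases. For an outcome $x$, let $\varrho_x$ be the unnormalized reduced state of the target on the core. Choose a unit vector $\phi_x$ in the range of $G$ that maximizes $\langle\phi_x|\varrho_x|\phi_x\rangle$. Then run the test (S8) for $\phi_x$.

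Lemma S11 and properties (i) and (ii) give $\sum_x\|\varrho_x\|\ge1-2\eta$. Therefore

$$\langle\psi|\Omega_z|\psi\rangle\ge\sum_x\|G\varrho_xG\|\ge1-2\eta-2\|(\mathbb I-G)\psi\|\ge1-C\eta^{1/4}.$$

Thus $\|(\mathbb I-\hat\Omega_z)V\psi\|\le C\eta^{1/8}$. We also have $\|(\mathbb I-\Pi_z)V\psi\|^2\le24\eta$. Because $\Pi_z$ has rank one,

$$\|(\mathbb I-\hat\Omega_z)\Pi_zV\psi\|=\|(\mathbb I-\hat\Omega_z)\Pi_z\|\,\|\Pi_zV\psi\|,$$

and the first bound follows.

For the second, Eq. (S8) gives $\Omega_z\preceq(1-1/L)\mathbb I+G/L$. The projector $\hat G=V_cGV_c^\dagger$ satisfies $\|(\mathbb I-\Gamma_z)\hat G\|\le\eta^{1/4}$. Hence $\hat G\preceq\Gamma_z+2\eta^{1/4}\mathbb I$. ∎

### C. Extrapolation to the target projector

Put $X_z=\hat\Omega_z-\Pi_z$, so that $\|X_z\|\le1$. Averaging over the separators, define

$$K(\zeta)=\mathbb E\;V^\dagger\Big[\bigotimes_z(\Pi_z+\zeta X_z)\Big]V.$$

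Then $K(1)$ is the operator for passing all zone tests. By Eq. (S10), $K(0)$ approximates $P$. The random separators make this polynomial bounded slightly beyond the unit disk.

**Lemma S13.** *If $c_*$ is small enough, then $\|K(\zeta)\|\le2$ for $|\zeta|\le\zeta_0:=1+1/(8L)$.*

*Proof.* Define

$$D_z=\Pi_z+\zeta_0\Big[\mathbb I-\Pi_z-\frac{\mathbb I-\Gamma_z}L\Big],\qquad D=\bigotimes_zD_z.$$

The spectrum of $D_z$ lies in $[1/2,2]$. By Eq. (S11), $X_z$ is within $C\eta^{1/8}$ of the positive operator $(\mathbb I-\Pi_z)\hat\Omega_z(\mathbb I-\Pi_z)$. That operator is at most the square bracket plus $2\eta^{1/4}\mathbb I$. Hence

$$\big\|D_z^{-1/2}(\Pi_z+\zeta X_z)D_z^{-1/2}\big\|\le1+C\eta^{1/8}.$$

For small $c_*$, the product of these bounds over zones is at most two. Cauchy–Schwarz over the separator choices then gives $\|K(\zeta)\|\le2\|\mathbb ED\|$.

Every $D$ is a function of the commuting projectors $\pi_j$. Fix a joint eigenspace, and call bond $j$ violated if $\pi_j=0$ on it. The eigenvalue of $D$ is $\zeta_0^{N_1}(1-1/L)^{N_2}$. Here $N_1$ counts the zones with a violated bond, and $N_2$ counts the cores containing one.

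Group the bonds into the sets $\{8i+1,\dots,8i+8\}$. The two choices of separator $i$ exclude from the cores, respectively, the first four and the last four bonds of group $i$. Suppose that $\mathcal N$ groups contain a violated bond. Each group meets at most two zones, so $N_1\le2\mathcal N$.

Each of these $\mathcal N$ groups has a violated bond in a core with probability at least $1/2$, independently of the others. Each zone meets at most two groups, so $N_2$ is at least half the number of groups for which this happens. The mean eigenvalue is therefore at most

$$\Big[\zeta_0^2\,\frac{1+\sqrt{1-1/L}}2\Big]^{\mathcal N}\le\Big[e^{1/(4L)}\Big(1-\frac1{4L}\Big)\Big]^{\mathcal N}\le1.$$

Thus $\|\mathbb ED\|\le1$. ∎

We extrapolate from $\zeta=1$ to $\zeta=0$ with a Blaschke factor. The same factor determines the decay of the step points in Ref. [3].

*Proof of Theorem 5.* Put $\alpha=1/\zeta_0$ and

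$$\zeta(y)=\zeta_0\,\frac{\alpha-y}{1-\alpha y},\qquad\text{so that}\qquad1-\zeta(y)=\frac{(1-\alpha^2)\,y}{\alpha(1-\alpha y)}.$$

This map sends the unit disk onto $|\zeta|\le\zeta_0$, with $\zeta(0)=1$ and $\zeta(\alpha)=0$. By Lemma S13, every Taylor coefficient of $K(\zeta(y))$ has norm at most two.

Let $K_r$ be the degree-$r$ Taylor polynomial evaluated at $y=\alpha$. Then

$$\|K_r-K(0)\|\le\frac{2\alpha^{r+1}}{1-\alpha}.$$

Together with Eq. (S10), this gives $\|K_r-P\|\le\epsilon/2$ for some $r=O(L\log(L/\epsilon))$.

To measure $K_r$, write each factor as $\hat\Omega_z-(1-\zeta)X_z$ and expand. The series $(1-\zeta(y))^j$ has nonnegative coefficients, starts at degree $j$, and equals one at $y=\alpha$. Consequently,

$$K_r=\mathbb E\sum_{|J|\le r}c_{|J|}\;O_J\otimes\bigotimes_{z\notin J}\Omega_z,\qquad|c_j|\le1,$$

where $J$ ranges over sets of zones. The Hermitian operator $O_J=V^\dagger\big(\bigotimes_{z\in J}X_z\big)V$ has norm at most one. It acts on the zones of $J$ and their adjacent separators, which contain at most $26wr$ qubits.

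On each copy, sample the separators. Then choose $J$ uniformly from the $\mathcal J\le(n+1)^r$ sets of at most $r$ zones. Measure the support of $O_J$ in random Pauli bases, and run the tests of Lemma S12 on all other zones. Record the score

$$f=\mathcal J\,c_{|J|}\operatorname{Tr}(O_J\hat\rho_s)\;\mathbf 1\{\text{all these tests accept}\}.$$

Its mean is $\operatorname{Tr}(\rho K_r)$, and $|f|\le(n+1)^r3^{26wr}$. Since $w=O(\log^2(n/\epsilon))$ and $r=O(\log^3(n/\epsilon))$, this bound is $\exp(O(\log^5(n/\epsilon)))$. By Hoeffding's inequality, the number of copies in Eq. (3) determines the mean to within $\epsilon/2$ with probability at least $2/3$. ∎
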